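# Large Prior Support for Covariate-Dependent Directed Cyclic Graphical Models via a Single Moment Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Covariate-dependent directed cyclic graphs describe gene regulatory networks whose feedback loops change across a tissue. Dawn and Ni (2025) justify their Bayesian model for such graphs by a large support theorem: a mixture of stable matrices with normalized Gaussian weights falls, with positive prior probability, in any $L^1$ neighborhood of a Hölder continuous coefficient function. Their proof approximates the target by a step function and then shows, through a long series of integral estimates, that the weights approximate indicator functions. We show that neither step is needed. When the kernels are about as wide as the gaps between their centers, the denominator of the weights is bounded below by a constant, and the error is at most a moment of a normal distribution. The resulting proof takes a few lines and uses no approximation theorem, tail estimate, or perturbation argument. It also gives an explicit event of positive probability, with $O(\epsilon^{-1/\nu})$ components for accuracy $\epsilon$ and Hölder exponent $\nu$.

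**Keywords:** Directed cyclic graphs; Prior support; Covariate-dependent weights; Mixture of experts; Hölder continuity

## 1 Introduction

Spatial transcriptomics records where in a tissue each expression profile was measured, so one can ask how gene regulation changes with location. Because regulation involves feedback, it is natural to use a directed cyclic graph whose coefficient matrix depends on location and obeys an eigenvalue constraint called stability. The BNP-DCGx model of Dawn and Ni (2025) attaches one stable matrix to each cluster of a covariate-dependent random partition (Müller et al., 2011). Their main theoretical result, Theorem 2 of that paper, says that finitely many such matrices, averaged with normalized Gaussian weights, come arbitrarily close to a Hölder continuous target with positive prior probability.

Approximation with such weights has a long history. One line of work proves density in spaces of continuous functions by the Stone–Weierstrass theorem (Wang and Mendel, 1992; Nguyen et al., 2016, 2019). This route does not by itself keep the coefficients in a prescribed set, such as the stable matrices. A second line replaces the target by a step function and then sharpens the weights until they resemble the indicators of its cells (Jiang and Tanner, 1999; Norets, 2010, Section 4; Nguyen et al., 2021). He et al. (2026) study related grid-based Gaussian weights for regionwise targets. Both routes produce a single good parameter value, so a statement about prior mass requires a further perturbation argument.

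Dawn and Ni follow the second route. They use two nested grids, split the error into three terms, and control the middle term through seven integrals. Their calculation takes all mixing proportions equal and all variances equal. This event has probability zero under an absolutely continuous prior, so the perturbation step is needed there as well.

In this article, we give a proof without the three stages of discretizing, sharpening, and perturbing. We let the kernels overlap. If $K$ kernels have proportions and widths of order $1/K$, the kernel nearest to a point already contributes a constant to the denominator there. Each weight is therefore at most a constant times its own numerator, and integrating this inequality proves the theorem. The parameters are only specified up to factors of two or up to a grid cell, so they form an open set from the start.

The ingredients are classical. Bounding the error of a weighted average by a moment of its weights goes back to Bernstein (1912), and normalized distance weights to Shepard (1968). The closest Bayesian argument we know is that of Norets and Pati (2017, proof of Theorem 3.1). They pass from normalized weights to the joint mixture and, at a later step, bound that mixture below by one nearby component. Their approximation step rests on the density approximation theory of Shen et al. (2013). Our observation is that, for the present theorem, the one-component bound does all the work. We use no result from these papers.

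Section 2 fixes the notation and the assumptions on the prior. Section 3 states the theorem, and Section 4 discusses it. The complete proof is in Appendix A.1.

## 2 Model

### 2.1 Notations and Background

Write $[K]=\{1,\dots,K\}$. The structural equation model at a covariate value $x\in(a,b]$, where $-\infty<a<b<\infty$, is
$$Y=M(x)+B(x)Y+E,$$
with intercept $M(x)\in\mathbb R^p$, coefficient matrix $B(x)\in V$, and noise $E$. Here $V$ is the space of real $p\times p$ matrices with zero diagonal or, if self-loops are allowed, all of $\mathbb R^{p\times p}$. A matrix is *stable* if its eigenvalues lie in the closed unit disc and differ from $1$. Let $\mathbb S_p$ be the set of stable matrices in $V$. As in Dawn and Ni (2025), the coefficient function of the model takes values in $\mathbb S_p$.

Fix any norms on $V$ and $\mathbb R^p$, and put $\|F\|_1=\int_a^b\|F(x)\|\,dx$. All norms on a finite-dimensional space are equivalent. Hence the entries of $F$ are uniformly $\nu$-Hölder continuous exactly when, for some $H<\infty$,
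$$\|F(x)-F(y)\|\le H|x-y|^\nu\qquad\text{for all }x,y\in(a,b]. \tag{2.1}$$
We take $0<\nu\le1$, which loses nothing because a larger exponent forces $F$ to be constant.

Let $\varphi$ be the standard normal density, and let $N(x;\mu,\lambda)=\lambda^{-1/2}\varphi\big((x-\mu)/\sqrt\lambda\big)$. Let $\Delta_K$ be the set of vectors $\pi=(\pi_1,\dots,\pi_K)$ with positive entries summing to one. The covariate-dependent weights are
$$\pi_j(x)=\frac{\pi_jN(x;\mu_j,\lambda_j)}{\sum_{k=1}^K\pi_kN(x;\mu_k,\lambda_k)},\qquad j\in[K]. \tag{2.2}$$

### 2.2 Prior Distributions

Component $j$ carries a value $\Theta_j\in S$, where either $\Theta_j=B_j$ and $S=\mathbb S_p$, or $\Theta_j=M_j$ and $S=\mathbb R^p$. A prior is a distribution for $\big(\pi,(\Theta_j,\mu_j,\lambda_j)_{j\in[K]}\big)$ on
$$\Omega_K(S)=\Delta_K\times(S\times\mathbb R\times\mathbb R^+)^K.$$
It has *full support* if every nonempty relatively open subset of $\Omega_K(S)$ has positive probability.

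Dawn and Ni state their theorem for absolutely continuous priors, and their proof takes this to imply that neighborhoods have positive probability. We make that meaning explicit, because the existence of a density is not enough. For example, let the target be a constant of norm $2r>0$, and let the density of each $\Theta_j$ vanish outside $\{\|\Theta\|\le r\}$. Then the $L^1$ error is almost surely at least $r(b-a)$, whatever $K$ is.

Every prior with an almost everywhere positive density on $\Omega_K(S)$ has full support. Only the factor $\mathbb S_p$ needs comment. Any $B\in\mathbb S_p$ is the limit of $sB$ as $s\uparrow1$, and these matrices lie in the open subset of $V$ where the spectral radius is below one. Thus every nonempty relatively open subset of $\mathbb S_p$ contains a ball of $V$. In particular, the stable spike-and-slab, normal, and normal–inverse-Wishart priors of BNP-DCGx are covered.

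## 3 Large prior support

The following is Theorem 2 of Dawn and Ni (2025), with an explicit number of components.

**Theorem 1.** *Let $B_0:(a,b]\to\mathbb S_p$ and $M_0:(a,b]\to\mathbb R^p$ satisfy (2.1), and let $\epsilon>0$. Let $K^*$ be any positive integer with*
$$17(b-a)(1+2H)\left(\frac{b-a}{K^*}\right)^{\nu}<\epsilon. \tag{3.1}$$

*(i) Under every prior with full support on $\Omega_{K^*}(\mathbb S_p)$,*
$$\mathbb P\Bigg(\bigg\|B_0-\sum_{j=1}^{K^*}\pi_j(\cdot)B_j\bigg\|_1<\epsilon\Bigg)>0.$$

*(ii) Under every prior with full support on $\Omega_{K^*}(\mathbb R^p)$,*
$$\mathbb P\Bigg(\bigg\|M_0-\sum_{j=1}^{K^*}\pi_j(\cdot)M_j\bigg\|_1<\epsilon\Bigg)>0.$$

The proof is given in Appendix A.1.

The original proof also takes $B_0$ to be stable and works at equal proportions, but the original statement mentions neither restriction. The next result covers this wider reading. It plays no part in the proof of Theorem 1.

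**Proposition 1.**

*(a) Theorem 1 also holds if $\pi$ has an arbitrary distribution on $\Delta_{K^*}$ and is independent of $(\Theta_j,\mu_j,\lambda_j)_{j\in[K^*]}$, provided the latter has full support.*

*(b) Let $V$ be the space of zero-diagonal matrices. Under either assumption on the prior, part (i) holds with $2K^*$ components for every $B_0:(a,b]\to V$ satisfying (2.1), stable or not.*

The proof is given in Appendix A.2. Part (b) fails if self-loops are allowed. An average of stable matrices has trace at most $p$, so it cannot approach twice the identity.

## 4 Discussion

Large support for this model follows from two properties of the normal density: it is bounded below within one standard deviation of its mean, and it has finite variance. The weights need not resemble indicator functions. The shape of $\mathbb S_p$ does not matter either, since each component is placed near a value of the target.

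The argument also applies to spatial covariates. Divide $(a,b]^q$ into $K$ cubes of side $h$. In Lemma 1 below, put $\mu_j$ inside the $j$th cube and replace $\lambda_j$ by a covariance matrix with eigenvalues in $(h^2,4h^2)$. Each kernel is then at least $\{\varphi(1)/(2h)\}^q$ on its own cube, and its mean squared distance from its center is at most $4qh^2$. The same proof bounds the error by
$$2\{2(b-a)/\varphi(1)\}^q\,(1+2\sqrt q\,H)\,h^\nu.$$
This includes the case $q=2$ of spatial transcriptomics. Like the original theorem, these statements concern the prior on finite mixtures and do not assert posterior consistency.

## A Appendix

### A.1 Proof of Theorem 1

Both parts come from one inequality. Put $h=(b-a)/K$ and $I_j=\big(a+(j-1)h,\ a+jh\big)$ for $j\in[K]$.

**Lemma 1.** *Let $F$ satisfy (2.1), let $\pi\in\Delta_K$, and suppose that for every $j\in[K]$,*
$$\pi_j>\frac1{2K},\qquad \mu_j\in I_j,\qquad h<\sqrt{\lambda_j}<2h,\qquad \|\Theta_j-F(\mu_j)\|<h^\nu. \tag{A.1}$$
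*Then $\big\|F-\sum_j\pi_j(\cdot)\Theta_j\big\|_1\le17(b-a)(1+2H)h^\nu$.*

*Proof.* Fix $x\in(a,b]$. The weights are nonnegative and sum to one, so
$$\Big\|F(x)-\sum_j\pi_j(x)\Theta_j\Big\|\le\sum_j\pi_j(x)\big(h^\nu+H|x-\mu_j|^\nu\big). \tag{A.2}$$
Choose $k$ with $x$ in the closure of $I_k$. Then $|x-\mu_k|<h<\sqrt{\lambda_k}$. Since $\varphi(1)>0.24$ and $Kh=b-a$, the denominator in (2.2) is at least
$$\pi_kN(x;\mu_k,\lambda_k)\ge\frac1{2K}\cdot\frac{\varphi(1)}{2h}\ge\frac1{17(b-a)}.$$
Hence $\pi_j(x)\le17(b-a)\,\pi_jN(x;\mu_j,\lambda_j)$ for every $j$. Substituting this in (A.2) and integrating gives
$$
\begin{aligned}
\Big\|F-\sum_j\pi_j(\cdot)\Theta_j\Big\|_1
&\le17(b-a)\sum_j\pi_j\int_{\mathbb R}\big(h^\nu+H|x-\mu_j|^\nu\big)N(x;\mu_j,\lambda_j)\,dx\\
&\le17(b-a)(1+2H)h^\nu.
\end{aligned}
$$
The last step uses Jensen's inequality: $\int_{\mathbb R}|x-\mu_j|^\nu N(x;\mu_j,\lambda_j)\,dx\le\lambda_j^{\nu/2}\le2h^\nu$. $\square$

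*Proof of Theorem 1.* Take $K=K^*$, with $(F,S)=(B_0,\mathbb S_p)$ for (i) and $(F,S)=(M_0,\mathbb R^p)$ for (ii). As $F$ is continuous, (A.1) defines a relatively open subset of $\Omega_K(S)$. It is nonempty: take $\pi_j=1/K$, any $\mu_j\in I_j$, $\lambda_j=2h^2$, and $\Theta_j=F(\mu_j)\in S$. It therefore has positive prior probability. On this set the error is below $\epsilon$, by Lemma 1 and (3.1). $\square$

### A.2 Proof of Proposition 1

*(a)* Keep $K=K^*$, $F$, and $S$ as above. For $t>0$, replace the first and third conditions in (A.1) by $\pi_j>t$ and $t<\lambda_j<2t$. For all small $t$ we have $\mathbb P(\min_j\pi_j>t)>0$, so the modified event has positive probability by independence.

Fix $x$, and again keep only the $k$th term of the denominator. If $|x-\mu_j|>2h$, then
$$\pi_j(x)\le\frac{\pi_jN(x;\mu_j,\lambda_j)}{\pi_kN(x;\mu_k,\lambda_k)}\le\pi_j\,\frac{\sqrt2}{t}\exp\Big(\frac{h^2}{2t}-\frac{4h^2}{4t}\Big)=\pi_j\delta_t,$$
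where $\delta_t=\sqrt2\,t^{-1}e^{-h^2/(2t)}\to0$ as $t\downarrow0$. The right side of (A.2) is thus at most
$$(1+2H)h^\nu+H(b-a)^\nu\delta_t$$
for every $x$. By (3.1), this is below $\epsilon/(b-a)$ for all small $t$.

*(b)* Let $K=K^*$, and choose $(u_1,v_1,\dots,u_K,v_K)\in\Delta_{2K}$ in the support of the distribution of the proportions. Put $\pi_j=u_j+v_j$. The estimate in (a) did not use stability. With $F=B_0$ and a small $t<\min_j\pi_j$, it supplies $\mu_j$, $\lambda_j$, and $\Theta_j\in V$ for which the error is below $\epsilon$.

Write $\Theta_j=U_j+L_j$, with $U_j$ strictly upper triangular and $L_j$ strictly lower triangular. Replace component $j$ by two components with the same $(\mu_j,\lambda_j)$, with proportions $u_j$ and $v_j$, and with matrices $\pi_jU_j/u_j$ and $\pi_jL_j/v_j$. The mixture is unchanged. The new matrices are nilpotent and hence stable, so this point of $\Omega_{2K}(\mathbb S_p)$ lies in the support of the prior.

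The error is continuous in the parameters by dominated convergence, since its integrand is continuous in them and bounded by $\sup_x\|B_0(x)\|+\max_j\|B_j\|$. It therefore stays below $\epsilon$ on a neighborhood of this point, and that neighborhood has positive probability. $\square$
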